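# Instance-Optimal Confidence Intervals for the Return Process in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct confidence intervals for the return process of a discounted Markov Decision Process that are optimal, up to absolute constants, for every model, policy, initial state and horizon. No boundedness, variance or mixing condition is imposed. At failure probability $\delta$, the radius is at most 9 times the smallest radius valid at failure probability $\delta/27$. It never exceeds the known Azuma, Freedman and sub-Gaussian radii, and it can be smaller by an unbounded factor. A time-uniform version holds with constants 6 and $\delta/9$. The intervals are computed by dynamic programming with $O(\log\log(1/\delta))$ statistics per state and time step. With $O(\varepsilon^{-1}\log(1/\delta))$ statistics, the factor 9 becomes $1+\varepsilon$, at level $\delta/30$.

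## 1 INTRODUCTION

An agent that is deployed once collects a single return, and the value function alone does not say how far that return may fall from its mean. Confidence intervals (CIs) for the return process supply this information.

Sayedana et al. [2024] obtained such intervals for finite Markov Decision Processes (MDPs). Anonymous [2026] extended them to continuous spaces and added a Bernstein-type version. Both works bound the deviation
$$M_T=R_T-\big(V(S_0)-\gamma^TV(S_T)\big)$$
through the largest one-step fluctuation of the value function $V$ over all reachable states. One rarely visited state can therefore determine the whole radius. Using the true variance of $M_T$, or even its exact moment generating function, does not remove this problem (Example 1).

We ask whether a few dynamic programming statistics can determine the correct radius on every instance. Let $q_T(\delta)$ be the smallest $x$ with $\mathbb P(|M_T|>x)\le\delta$. Our main result, Theorem 3, gives a radius $B_T(\delta)$ such that
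$$q_T(\delta)\le B_T(\delta)\le 9\,q_T(\delta/27).$$
Moreover, $B_T(\delta)$ is at most each radius in Theorems 1–3 of Anonymous [2026]. Two-sided estimates of this form are known for sums of independent variables [Hitczenko and Montgomery-Smith, 2001, Klass and Nowicki, 2007]. We are not aware of an earlier one for arbitrary Markov reward processes.

**Contributions:** We introduce trimmed exponential Bellman recursions that estimate the tail of the maximal deviation from above and below (Theorem 1). We introduce a voting recursion that transfers this estimate to a fixed time (Theorem 2). From these we derive instance-optimal CIs for the centered, limiting and uncentered return (Theorem 3, Corollaries 1 and 2). Finally, we reduce the leading factor to $1+\varepsilon$ (Theorem 4).

**Notation:** Logarithms are natural and $0\cdot\infty=0$. The first time of an event that never occurs is $\infty$. The policy is written $\mu$, so $\pi$ is the circle constant.

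## 2 PROBLEM FORMULATION

### 2.1 DESCRIPTION OF ENVIRONMENT

Let $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be an MDP with measurable state and action spaces, a real measurable reward and $\gamma\in(0,1)$. Fix a measurable policy $\mu:\mathcal S\to\mathcal A$, an initial state $S_0=s_0$, a horizon $T\ge1$ and $\delta\in(0,1)$.

Write $r(s)=r(s,\mu(s))$, and write $\mathbb E[f(S_+)\mid s]$ for the integral of $f$ under $P(\cdot\mid s,\mu(s))$. Let $\mathcal F_t=\sigma(S_0,\dots,S_t)$ and $R_t=\sum_{n<t}\gamma^nr(S_n)$.

**Assumption 1.** *The value function $V$ is finite and satisfies $V(s)=r(s)+\gamma\,\mathbb E[V(S_+)\mid s]$ for all $s$.*

This is needed only in statements that mention $V$. Let $N_t=V(S_t)-\mathbb E[V(S_+)\mid S_{t-1}]$ be the value innovation. The Bellman equation gives $M_t-M_{t-1}=\gamma^tN_t$, with $M_0=0$.

### 2.2 EARLIER RADII AND THE BENCHMARK

Put $h_T=\sum_{t=1}^T\gamma^{2t}$ and $L=\log(2/\delta)$. Theorems 1–3 of Anonymous [2026] give the following radii for $|M_T|$.

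- If $|N_t|\le K$ for all $t$, the radius is $U_a=K\sqrt{2h_TL}$.
- If also $\mathbb E[N_t^2\mid\mathcal F_{t-1}]\le\bar\sigma^2$, it is $U_\ell=\sqrt{2\bar\sigma^2h_TL+(KL/3)^2}+KL/3$.
- If $\mathbb E[e^{\theta N_t}\mid\mathcal F_{t-1}]\le e^{\theta^2\nu^2/2}$ for all $t$ and $\theta$, it is $U_g=\nu\sqrt{2h_TL}$.

A radius is set to $\infty$ when its hypothesis fails. Our benchmarks are the smallest valid radii,
$$q_T(\delta)=\min\{x\ge0:\mathbb P(|M_T|>x)\le\delta\},\qquad \bar q_T(\delta)=\min\{x\ge0:\mathbb P(\max_{t\le T}|M_t|>x)\le\delta\}.$$

### 2.3 TRIMMED STATISTICS

A *baseline* is a sequence of measurable functions $c_0,\dots,c_T:\mathcal S\to\mathbb R$. It defines
$$Y_t=R_t+c_t(S_t),\qquad d_t(s,s')=\gamma^tr(s)+c_{t+1}(s')-c_t(s),$$
so that $Y_{t+1}-Y_t=d_t(S_t,S_{t+1})$. The *value baseline* is $c_t=\gamma^tV$. For it, $Y_t-V(s_0)=M_t$.

Let $J\ge0$ be the least integer with $32^{2^J}\ge30/\delta$. Choose a threshold $b\in(0,\infty]$ and $\lambda>0$, and put $\lambda_j=2^j\lambda$ for $0\le j\le J$. The following recursions run backward in $t$. Inside an expectation, functions of two states are evaluated at $(s,S_+)$.

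For each level $j$ and each sign, start from $u_T^{j,\pm}=1$ and set
$$
\begin{aligned}
\xi_t^{j,\pm}(s,s')&=e^{\pm\lambda_jd_t(s,s')}\,u_{t+1}^{j,\pm}(s'),\\
I_t^j&=\mathbf 1\big\{\max(\xi_t^{j,+},\xi_t^{j,-})\le e^{\lambda_jb}\big\},\\
u_t^{j,\pm}(s)&=\max\big\{1,\ \mathbb E[I_t^j\,\xi_t^{j,\pm}\mid s]\big\}.
\end{aligned}\tag{1}
$$
A transition with $I_t^j=0$ is *trimmed at level $j$*. The rule depends both on the current increment and on the variability that lies ahead. When $b=\infty$ nothing is trimmed, and infinite values are allowed.

Put $v^{J,\pm}=u^{J,\pm}$. For $j<J$, start from $v_T^{j,\pm}=0$ and set
$$v_t^{j,\pm}(s)=\mathbb E\Big[I_t^j\,e^{\pm\lambda_jd_t}\Big(I_t^{j+1}v_{t+1}^{j,\pm}(S_+)+(1-I_t^{j+1})\,u_{t+1}^{j,\pm}(S_+)\Big)\,\Big|\,s\Big].\tag{2}$$
This accounts for paths that are trimmed at level $j+1$ while they still survive at level $j$. Finally, start from $k_T=0$ and set
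$$k_t(s)=\mathbb E\big[1-I_t^0+I_t^0\,k_{t+1}(S_+)\mid s\big].\tag{3}$$

For a center $z$ and a radius $y$, the *certificate* is
$$\Psi(z,y)=\min\Big\{1,\ k_0(s_0)+\sum_{j=0}^J\sum_{\pm}e^{\lambda_j(\pm(c_0(s_0)-z)-y)}\,v_0^{j,\pm}(s_0)\Big\}.\tag{4}$$

The recursions carry $4J+3$ functions of the state. This number is 7 for $\delta=0.05$, and at most 15 for all $\delta\ge10^{-10}$.

### 2.4 THE VOTING BASELINE

The process $M_t$ can leave an interval and then return to it (Example 2). A fixed-time result therefore needs a second baseline.

Let $g:\mathcal S\to\mathbb R$ be measurable and put $Z=R_T+\gamma^Tg(S_T)$. For a scale $x>0$, let
$$\omega=\frac{\pi}{3x},\qquad \varphi(\theta)=\cos\big(\min\{|\theta|,\pi\}\big).$$
Start from $w_T=1$ and $c_T=\gamma^Tg$, and set
$$\Phi_t(s,z)=\mathbb E\Big[w_{t+1}(S_+)\,\varphi\big(\omega(\gamma^tr(s)+c_{t+1}(S_+)-z)\big)\,\Big|\,s\Big],\qquad w_t(s)=\max\Big\{0,\sup_z\Phi_t(s,z)\Big\}.\tag{5}$$
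If $w_t(s)>0$, let $c_t(s)$ be the smallest maximizer of $\Phi_t(s,\cdot)$. Otherwise let $c_t(s)=0$.

Each successor state votes for centers near its own and against distant ones, and $w_t$ records the winning margin. Appendix B.3 shows that this baseline is well defined. It satisfies $Y_T=Z$.

## 3 MAIN RESULTS

We first bound tail probabilities from both sides and then convert these bounds into CIs.

### 3.1 TWO-SIDED TAIL ESTIMATES

**Theorem 1.** *For every baseline and every $z\in\mathbb R$, the following hold.*

1. *For all $b$, $\lambda$ and $y>0$,*
$$\mathbb P\big(\max_{t\le T}|Y_t-z|>y\big)\le\Psi(z,y).$$
2. *For $x>0$, $b=4x$ and $\lambda=(\log2)/x$,*
$$\Psi(z,6x)\le8.4\;\mathbb P\big(\max_{t\le T}|Y_t-z|>x\big)+\frac{\delta}{15}.$$

Appendix B.2 contains the proof. With the voting baseline, the maximum over time can be dropped from both sides.

**Theorem 2.** *Use the voting baseline at scale $x$, with $b=6x$ and $\lambda=(2\log2)/(3x)$. For every $z\in\mathbb R$,*
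$$\mathbb P(|Z-z|>9x)\le\Psi(z,9x)\le25.2\;\mathbb P(|Z-z|>x)+\frac{\delta}{15}.$$

Appendix B.3 contains the proof.

### 3.2 INSTANCE-OPTIMAL CONFIDENCE INTERVALS

Let $\bar B_T(\delta)$ be the infimum of all $y>0$ such that $\Psi(V(s_0),y)\le\delta$ for the value baseline and some $b,\lambda$. Define $B_T(\delta)$ in the same way, but also allow the voting baselines with $g=V$. Section 6.1 explains how a one-dimensional search achieves the guarantees below.

**Theorem 3.** *Under Assumption 1, the following hold.*

1. *(Validity.) Each of the events*
$$\Big|R_T-\big(V(s_0)-\gamma^TV(S_T)\big)\Big|\le B_T(\delta),\qquad \max_{t\le T}\Big|R_t-\big(V(s_0)-\gamma^tV(S_t)\big)\Big|\le\bar B_T(\delta)$$
*has probability at least $1-\delta$.*
2. *(Instance optimality.)* $B_T(\delta)\le9\,q_T(\delta/27)$ *and* $\bar B_T(\delta)\le6\,\bar q_T(\delta/9)$.
3. *(Comparison.)* $B_T(\delta)\le\bar B_T(\delta)\le\min\{U_a,U_\ell,U_g\}$.

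Appendix B.4 contains the proof.

Part 2 compares our interval with every other concentration inequality at once. If any argument, under any extra hypothesis, proves a radius $U$ at level $\delta/27$, then $B_T(\delta)\le9U$. The extra hypothesis does not have to be known or checked.

The result passes to the limiting return.

**Corollary 1.** *Suppose also that $R_T$ has a finite limit $R_\infty$ and $\gamma^TV(S_T)\to0$, almost surely. Define $q_\infty$ using $M_\infty=R_\infty-V(s_0)$, and let $B_\infty(\delta)=\liminf_TB_T(\delta)$. Then*
$$q_\infty(\delta)\le B_\infty(\delta)\le9\,q_\infty(\delta/28).$$
*Moreover, $B_\infty(\delta)$ is at most each of $U_a,U_\ell,U_g$ with $h_T$ replaced by $\gamma^2/(1-\gamma^2)$.*

The choice $g=0$ gives intervals for $R_T$ with deterministic endpoints. Here no value function is needed.

**Corollary 2.** *In the setting of Theorem 2 with $g=0$, every pair $(z,x)$ with $\Psi(z,9x)\le\delta$ satisfies $\mathbb P(|R_T-z|\le9x)\ge1-\delta$. Such a $z$ exists whenever some interval of length $2x$ contains $R_T$ with probability at least $1-\delta/27$.*

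Both corollaries are proved in Appendix B.5.

### 3.3 REDUCING THE FACTOR TO $1+\varepsilon$

Theorem 2 controls the mass beyond distance $9x$. The remaining bounded window can be resolved with a periodic test function.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and use the setting of Theorem 2. There is an explicit trigonometric polynomial $f$, of period $18x$ and degree $O(\varepsilon^{-1}\log(2/\delta))$, such that*
$$\Psi_\varepsilon(z,x)=\Psi(z,9x)+\mathbb Ef(Z-z)+\delta/40$$
*satisfies*
$$\mathbb P\big(|Z-z|>(1+\varepsilon)x\big)\le\Psi_\varepsilon(z,x)\le26.2\;\mathbb P(|Z-z|>x)+\frac{7\delta}{60}.$$
*In particular, for $g=V$, the radius $B_T^\varepsilon(\delta)=\inf\{(1+\varepsilon)x:\Psi_\varepsilon(V(s_0),x)\le\delta\}$ obeys*
$$q_T(\delta)\le B_T^\varepsilon(\delta)\le(1+\varepsilon)\,q_T(\delta/30).$$

Appendix B.6 contains the proof.

Each frequency $\theta$ of $f$ costs one linear recursion. Indeed, $\mathbb Ee^{i\theta Z}=\chi_0(s_0)$, where $\chi_T=e^{i\theta\gamma^Tg}$ and $\chi_t(s)=e^{i\theta\gamma^tr(s)}\,\mathbb E[\chi_{t+1}(S_+)\mid s]$.

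## 4 CONFIDENCE INTERVALS WITH EPISTEMIC UNCERTAINTY

Theorem 1 allows any baseline. If the model is known but only a fixed approximation $\hat V$ of $V$ is available, take $c_t=\gamma^t\hat V$. Both parts of the theorem then apply to $R_t-(\hat V(s_0)-\gamma^t\hat V(S_t))$, with no correction for $\|\hat V-V\|_\infty$.

If the kernel is uncertain, validity can still be retained.

**Proposition 1.** *Suppose $P(\cdot\mid s,\mu(s))$ lies in a given set $\mathcal P(s)$ for each $s$. Replace each expectation in (1)–(3) by its supremum over $\mathcal P(s)$, and suppose the resulting functions are measurable. Then Part 1 of Theorem 1 still holds.*

The proof is in Appendix B.2. We make no optimality claim for this variant.

## 5 EXAMPLES

**Example 1.** Let $\delta\le1/2$. There is one action, and the states are $s_0$, an absorbing state $o$, and pairs $(i,m)\in\{-1,1\}\times\{0,1\}$. The reward is $i$ at $(i,m)$ and zero elsewhere.

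- From $s_0$, the sign $i$ is uniform and, independently, $m=1$ with probability $\delta/2$.
- From $(i,0)$, the chain moves to $o$.
- From $(i,1)$, it moves to $(i',1)$ with a fresh uniform sign $i'$.

Here $V=r$ and $N_t=r(S_t)$. The best constants are $K=\bar\sigma=\nu=1$, so all three earlier radii are at least $\sqrt{2h_TL}$.

Now use the value baseline with $b=\gamma$. The functions $u_t^{j,\pm}$ equal 1 at $(i,0)$ and at $o$. Hence paths with $m=0$ are never trimmed, and $k_0(s_0)\le\delta/2$. Lemma 1 below gives $v_0^{j,\pm}\le e^{\lambda_j\gamma}$, so
$$\Psi(0,y)\le\delta/2+2(J+1)e^{-\lambda(y-\gamma)}\quad\text{for }y>\gamma.$$
Letting $\lambda\to\infty$ shows that $\bar B_T(\delta)\le\gamma$. Since $|M_T|=\gamma$ whenever $m=0$, we conclude that
$$B_T(\delta)=\bar B_T(\delta)=q_T(\delta)=\gamma.$$
For $\gamma=0.99$, $T=100$ and $\delta=0.05$, this exact radius is $0.99$. The earlier radii all exceed $17.7$.

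Exact moments do not close this gap. A sum $D=\sum_{t=1}^T\gamma^ti_t$ of independent uniform signs has $\mathbb ED^2=h_T$ and $\mathbb ED^4\le3h_T^2$. Hölder's inequality therefore gives
$$\mathbb E|M_T|\ge\frac\delta2\sqrt{h_T/3}.\tag{6}$$
The standard deviation of $M_T$ is at least $\mathbb E|M_T|$. So is every radius $(\mathbb E|M_T|^p/\delta)^{1/p}$ with $p\ge1$. So is the exact Chernoff radius, because symmetry gives $\mathbb Ee^{\theta M_T}\ge\frac12e^{\theta\mathbb E|M_T|}$ for $\theta>0$.

For fixed $\delta$ and $T\ge1/(1-\gamma)$, the right side of (6) has order $(1-\gamma)^{-1/2}$ as $\gamma\to1$, while our radius stays below 1. Discarding paths with large increments does not help either. A threshold below $\gamma$ discards every path, and any other threshold discards none.

**Example 2.** Let $M_1=\pm1$ with equal probability. Given $M_1$, let $M_2=27M_1/\delta$ with probability $\delta/27$, and $M_2=0$ otherwise. This arises from an MDP whose states are the histories, with reward $\gamma^{-t}(M_t-M_{t-1})$ at times $t=1,2$ and zero at other times.

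Here $\bar q_2(\delta)\ge1$, so no certificate using the value baseline gives a radius below 1. But $q_2(\delta/27)=0$, so the voting baselines give $B_2(\delta)=0$.

## 6 DISCUSSION ON THE RESULTS

### 6.1 PRACTICAL IMPLICATIONS

Say that a scale $x$ *passes* if $\Psi(V(s_0),9x)\le\delta$ in Theorem 2 with $g=V$. A passing scale gives the valid radius $9x$. A failing scale is smaller than $q_T(\delta/27)$.

One can thus find a passing scale by doubling, and then bisect between it and zero, always keeping a passing upper endpoint. Once the bracket has length $\eta$, the radius is at most $9(q_T(\delta/27)+\eta)$. Monotonicity of the certificate in $x$ is not needed. The time-uniform case works in the same way. Each comparison in Part 3 of Theorem 3 needs one untrimmed pass, with the exponent given in Appendix B.4.

In a finite model with $n$ nonzero transition probabilities, testing one scale takes $O(Tn(J+\log(2|\mathcal S|)))$ real-arithmetic and elementary-function operations. The logarithm comes from (5): $\Phi_t(s,\cdot)$ is piecewise a sinusoid plus a constant, and is maximized by sorting its breakpoints.

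The method has three limitations. It needs one-step expectations under the model and is not a closed formula in $K$ and $\bar\sigma$. Its optimality is measured at a constant multiple of $\delta$. We also do not claim that the constants or the number of levels are the best possible.

### 6.2 RELEVANT WORK

**Markov reward processes:** The value innovation decomposition and the problem studied here come from Sayedana et al. [2024] and Anonymous [2026]. Bernstein inequalities for Markov processes [Paulin, 2015, Lemańczyk, 2018, Zhu, 2026] give upper bounds under spectral or ergodicity conditions. Our estimates are two-sided and need no such condition.

**Independent sums:** These are the closest results in form. Hahn and Klass [1997], Hitczenko and Montgomery-Smith [2001], and Klass and Nowicki [2007] estimate tails or quantiles from both sides by removing large summands and applying an exponential bound to the rest. We take that principle from them. Our first-exit argument is in the tradition of Hoffmann-Jørgensen [1974]. Example 1 shows that removing large summands is insufficient under Markov dependence. The additions here are trimming by future variability in (1) and linking several exponents in (2).

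**Risk-sensitive control:** The untrimmed exponential recursion is classical [Chung and Sobel, 1987]. The resulting Chernoff bound is the entropic value-at-risk [Ahmadi-Javid, 2012], studied for MDPs by Hau et al. [2023] and Marthe et al. [2025]. The maximum with 1 in (1) is the usual Snell envelope construction from optimal stopping.

**Distributional RL:** These methods approximate the whole return law [Bellemare et al., 2023]. Bringas Miranda et al. [2026] obtain Wasserstein error $O(\Delta/m)$ from $m$ moments when the return has range $\Delta$. Using that guarantee to certify probability $\delta$ at resolution $x$ takes $m$ of order $\Delta/(x\delta)$. Lu and Yi [2026] certify tail probabilities with a table indexed by a rounded remaining budget. Our number of statistics per step does not depend on the range, the scale or the horizon.

**Other ingredients:** Recursion (5) is a continuous analogue of the majority vote of Boyer and Moore [1991]. Narayanan [2018] uses related weight cancellation for clustering. Lemma 3 plays the role of Lévy's maximal inequality, with the voting baseline in place of conditional medians. Characteristic function recursions appear in Farahmand [2019]. The polynomial amplification in Appendix B.6 is standard; see Diakonikolas et al. [2010].

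## 7 CONCLUSION

A doubly logarithmic number of backward recursions determines the confidence radius of the return, up to absolute constants in radius and level, on every MDP and from every initial state. The resulting intervals are never wider than the earlier Azuma, Freedman and sub-Gaussian intervals, and they remain available when the hypotheses of those intervals fail. Whether a number of statistics independent of $\delta$ can give the same guarantee is left open.

## A BACKGROUND ON MARTINGALES

We use the following standard facts. For (F3) and (F4), see Boucheron et al. [2013, Chapter 2].

**(F1) Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\max_{t\le T}W_t\ge\alpha)\le\mathbb EW_0/\alpha$ for $\alpha>0$.

**(F2) Optional sampling.** A bounded supermartingale $Q$ and a stopping time $\rho$ satisfy $\mathbb E[Q_T\mathbf 1\{\rho\le T\}]\le\mathbb E[Q_\rho\mathbf 1\{\rho\le T\}]$.

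**(F3) Exponential moments.** If $\mathbb E[D\mid\mathcal G]=0$ and $|D|\le K$, then $\mathbb E[e^{\theta D}\mid\mathcal G]\le e^{\theta^2K^2/2}$. For $|\theta|K<3$, also
$$\mathbb E[e^{\theta D}\mid\mathcal G]\le\exp\Big(\frac{\theta^2\,\mathbb E[D^2\mid\mathcal G]}{2(1-|\theta|K/3)}\Big).$$

**(F4) Hoeffding's inequality.** A binomial variable with $n$ trials exceeds its mean by at least $n/4$ with probability at most $e^{-n/8}$. The same bound holds for the lower tail.

## B PROOFS OF THE MAIN RESULTS

Relations between random variables hold almost surely. Along a trajectory, $I_t^j$, $\xi_t^{j,\pm}$ and $d_t$ are evaluated at $(S_t,S_{t+1})$.

### B.1 PRELIMINARY RESULTS

For $0\le j\le J$, let $\tau_j$ be the first $t\in\{1,\dots,T\}$ with $I_{t-1}^j=0$. Put $\tau_{J+1}=0$. These are stopping times, and no ordering among them is assumed. By (3) and the Markov property,
$$k_0(s_0)=\mathbb P(\tau_0\le T).\tag{7}$$

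Fix $z$, a level $j$ and a sign, and drop the superscripts from $u,v,\xi$. Define
$$G_t=e^{\pm\lambda_j(Y_t-z)},\qquad H_t=G_t\,\mathbf 1\{\tau_{j+1}\le t<\tau_j\},$$
$$W_t=G_t\,\mathbf 1\{t<\tau_j\}\Big(u_t(S_t)\mathbf 1\{\tau_{j+1}\le t\}+v_t(S_t)\mathbf 1\{t<\tau_{j+1}\}\Big).$$
Then $W_0=G_0v_0(s_0)$, including when $j=J$. Thus the corresponding summand of (4) is $e^{-\lambda_jy}W_0$.

**Lemma 1.** *We have $0\le v_t\le u_t\le e^{\lambda_jb}$ and $W_T=H_T$. For $t<T$,*
$$W_t=\max\{H_t,\ \mathbb E[W_{t+1}\mid\mathcal F_t]\},\qquad W_{t+1}\le e^{\lambda_jb}G_t.\tag{8}$$

*Proof.* The bound on $u_t$ follows from $I_t^j\xi_t\le e^{\lambda_jb}$ and $b>0$. For $j<J$, if $v_{t+1}\le u_{t+1}$, then (2) gives $v_t(s)\le\mathbb E[I_t^j\xi_t\mid s]\le u_t(s)$. Hence $v\le u$ by induction. It follows that $W_{t+1}\le G_tI_t^j\xi_t\le e^{\lambda_jb}G_t$. The identity $W_T=H_T$ follows from the terminal values.

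For the equality in (8), consider three $\mathcal F_t$-measurable cases.

- If $\tau_j\le t$, both sides vanish.
- If $\tau_{j+1}\le t<\tau_j$, then $H_t=G_t$ and $W_{t+1}=G_tI_t^j\xi_t$. The equality is (1).
- If $t<\min\{\tau_j,\tau_{j+1}\}$, then $j<J$, $H_t=0$, and $W_{t+1}$ is $G_t$ times the integrand in (2). The equality is (2). ∎

### B.2 PROOF OF THEOREM 1 AND PROPOSITION 1

**Proof of Part 1.** If some $W_0$ is infinite, then $\Psi=1$ and there is nothing to prove. Otherwise, Lemma 1 shows that each $W$ is a nonnegative supermartingale dominating $H$.

Suppose that $\tau_0=\infty$ and $|Y_t-z|>y$ for some $t\le T$. Let $j\le J$ be the largest index with $t<\tau_j$. Then $\tau_{j+1}\le t<\tau_j$. For this level and the sign of $Y_t-z$, we get $W_t\ge H_t>e^{\lambda_jy}$. A union bound over levels and signs, together with (F1) and (7), gives the claim.

**Proof of Part 2.** Let $\rho$ be the first $t\le T$ with $|Y_t-z|>x$. Put $p_t=\mathbb P(\rho\le T\mid\mathcal F_t)$ and $p=p_0$. If the deterministic quantity $|Y_0-z|$ exceeds $x$, then $p=1$ and the claim is trivial. Assume therefore that $\rho\ge1$.

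Put $a_j=e^{\lambda_jx}=2^{2^j}$, and write $a=a_j$ when $j$ is fixed. Then $e^{\lambda_jb}=a^4$, and $a^{-1}\le G_t\le a$ on $\{t<\rho\}$.

*Step 1: a large statistic forces a large exit probability.* We claim that, for both signs,
$$G_tu_t(S_t)\le a+(a^5-a)p_t\quad\text{on }\{t<\rho\}.\tag{9}$$
For $t=T$ this follows from $G_T\le a$. Suppose it holds at $t+1$, and work on $\{t<\rho\}$.

If $\rho=t+1$, then $p_{t+1}=1$ and $G_tI_t^j\xi_t\le a^5$. If $\rho>t+1$, then $G_tI_t^j\xi_t\le G_{t+1}u_{t+1}(S_{t+1})$ and the induction hypothesis applies. In both cases,
$$G_tI_t^j\xi_t\le a+(a^5-a)p_{t+1}.$$
Take conditional expectations given $\mathcal F_t$. Since also $G_t\le a$, recursion (1) yields (9).

*Step 2: trimming is rare.* On $\{\tau_j=t<\rho\}$, one of the two signs has $\xi_{t-1}>a^4$. For that sign,
$$G_tu_t(S_t)=G_{t-1}\xi_{t-1}>a^3.$$
By (9), $p_t>(a^3-a)/(a^5-a)=1/(1+a^2)$. On $\{\tau_j=t\ge\rho\}$ we have $p_t=1$. Consequently,
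$$p\ge\sum_{t=1}^T\mathbb E\big[p_t\mathbf 1\{\tau_j=t\}\big]\ge\frac{\mathbb P(\tau_j\le T)}{1+a_j^2},\qquad0\le j\le J.\tag{10}$$

*Step 3: the contribution of one level.* Let $\beta_t=\mathbb P(\tau_{j+1}\le T\mid\mathcal F_t)$. We claim that
$$W_t\le a\beta_t+a^5p_t\quad\text{on }\{t<\rho\}.\tag{11}$$
On this event $H_t\le a\beta_t$, because $\beta_t=1$ whenever $H_t>0$. This proves (11) for $t=T$.

Suppose (11) holds at $t+1$, and work on $\{t<\rho\}$. If $\rho=t+1$, then (8) gives $W_{t+1}\le a^5=a^5p_{t+1}$. If $\rho>t+1$, the induction hypothesis applies. Thus $W_{t+1}\le a\beta_{t+1}+a^5p_{t+1}$ in both cases. Taking conditional expectations and using (8) proves (11).

*Step 4: summation.* For $j<J$, combine (11) at $t=0$ with (10) and $a_{j+1}^2=a_j^4$. This gives
$$W_0\le a_j(1+a_j^4)p+a_j^5p=(a_j+2a_j^5)p.$$
For $j=J$, (11) gives $W_0\le a_J+a_J^5p$. At $y=6x$, each $W_0$ enters (4) with the factor $a_j^{-6}$. Also, (7) and (10) give $k_0(s_0)\le5p$. Summing over levels and both signs,
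$$\Psi(z,6x)\le\Big(5+4\sum_{j\ge0}a_j^{-1}+2\sum_{j\ge0}a_j^{-5}\Big)p+2a_J^{-5}.$$
The two series satisfy
$$\sum_ja_j^{-1}\le\tfrac12+\tfrac14+\tfrac1{16}+\tfrac2{256}<0.83,\qquad\sum_ja_j^{-5}\le\tfrac1{32}+\tfrac2{1024}<0.04.$$
The coefficient of $p$ is therefore at most $8.4$. By the choice of $J$, we have $2a_J^{-5}=2\cdot32^{-2^J}\le\delta/15$. ∎

**Proof of Proposition 1.** Each supremum dominates the expectation under the true kernel. The three cases in Lemma 1 therefore give $W_t\ge\max\{H_t,\mathbb E[W_{t+1}\mid\mathcal F_t]\}$, and still $W_T=H_T$. Likewise, (7) becomes $k_0(s_0)\ge\mathbb P(\tau_0\le T)$. The proof of Part 1 uses nothing more. ∎

### B.3 PROOF OF THEOREM 2

The first lemma shows that any mixture of votes is dominated by a single vote.

**Lemma 2.** *Let $m$ be a finite nonnegative measure on $\mathbb R$. Put $\Phi(\zeta)=\int\varphi(\theta-\zeta)\,m(d\theta)$ and $w=\max\{0,\sup\Phi\}$. If $w>0$, the set of maximizers of $\Phi$ is nonempty and compact; let $c$ belong to it. If $w=0$, let $c$ be arbitrary. Then*
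$$\Phi(\zeta)\le w\,\varphi(c-\zeta)\quad\text{for all }\zeta\in\mathbb R.$$

*Proof.* The case $w=0$ is immediate, so let $w>0$. The function $\varphi$ has a bounded Lipschitz derivative. Hence $\Phi$ is continuously differentiable. It tends to $-m(\mathbb R)<0$ at $\pm\infty$. The claim about maximizers follows, and $\Phi(c)=w$, $\Phi'(c)=0$.

Suppose first that $|c-\zeta|\ge\pi$. For each $\theta$, the numbers $\min\{|\theta-c|,\pi\}$ and $\min\{|\theta-\zeta|,\pi\}$ lie in $[0,\pi]$ and sum to at least $\pi$. Their cosines thus sum to at most zero. Integrating gives $\Phi(\zeta)\le-w=w\varphi(c-\zeta)$.

Suppose now that $|c-\zeta|\le\pi$. Almost everywhere, $(\varphi''+\varphi)(\theta)=-\mathbf 1\{|\theta|>\pi\}\le0$. For $|\eta|\le\pi$, variation of constants gives
$$\varphi(\theta+\eta)-\varphi(\theta)\cos\eta-\varphi'(\theta)\sin\eta=\int_0^\eta\sin(\eta-\alpha)\,(\varphi''+\varphi)(\theta+\alpha)\,d\alpha\le0.$$
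For $\eta<0$, both the sine and the orientation of the integral change sign, so the inequality covers that case too. Replace $\theta$ by $\theta-c$, take $\eta=c-\zeta$, and integrate against $m$:
$$\Phi(\zeta)\le\Phi(c)\cos(c-\zeta)-\Phi'(c)\sin(c-\zeta)=w\,\varphi(c-\zeta).\qquad∎$$

Apply Lemma 2 to the image of the measure $w_{t+1}(s')P(ds'\mid s,\mu(s))$ under the map $s'\mapsto\omega(\gamma^tr(s)+c_{t+1}(s'))$. By backward induction, $0\le w_t\le1$, the center $c_t(s)$ is well defined, and
$$\Phi_t(s,z)\le w_t(s)\,\varphi\big(\omega(c_t(s)-z)\big)\quad\text{for all }s,z.\tag{12}$$

Measurability is preserved at each step. The supremum defining $w_t$ may be taken over rational $z$. On $\{w_t>0\}$, we have $c_t(s)\le\alpha$ exactly when the supremum over rational $z\le\alpha$ equals $w_t(s)$.

**Lemma 3.** *For the voting baseline at scale $x$ and every $z\in\mathbb R$,*
$$\mathbb P\big(\max_{t\le T}|Y_t-z|>3x/2\big)\le3\,\mathbb P(|Z-z|>x).$$

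*Proof.* Put $Q_t=w_t(S_t)\,\varphi(\omega(Y_t-z))$. By (12),
$$\mathbb E[Q_{t+1}\mid\mathcal F_t]=\Phi_t(S_t,z-R_t)\le Q_t.$$
So $Q$ is a bounded supermartingale.

Let $\rho$ be the first $t\le T$ with $|Y_t-z|>3x/2$. Since $\omega\cdot3x/2=\pi/2$, we have $Q_\rho\le0$ on $\{\rho\le T\}$. Since $w_T=1$ and $\omega x=\pi/3$, we have
$$Q_T\ge\tfrac12-\tfrac32\,\mathbf 1\{|Z-z|>x\}.$$
Now (F2) gives
$$0\ge\mathbb E[Q_T\mathbf 1\{\rho\le T\}]\ge\tfrac12\,\mathbb P(\rho\le T)-\tfrac32\,\mathbb P(|Z-z|>x).\qquad∎$$

**Proof of Theorem 2.** The left inequality follows from Part 1 of Theorem 1, since $Y_T=Z$. The chosen $b$ and $\lambda$ are those of Part 2 at scale $3x/2$. That part and Lemma 3 give the right inequality. ∎

### B.4 PROOF OF THEOREM 3

**Proof of Part 1.** Every baseline allowed in the definition of $B_T$ has $Y_T-V(s_0)=M_T$. The value baseline has $Y_t-V(s_0)=M_t$ for all $t$. By Part 1 of Theorem 1, each $y$ in the first infimum is at least $q_T(\delta)$, and each $y$ in the infimum defining $\bar B_T$ is at least $\bar q_T(\delta)$. Hence $B_T(\delta)\ge q_T(\delta)$ and $\bar B_T(\delta)\ge\bar q_T(\delta)$.

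**Proof of Part 2.** If $x>\bar q_T(\delta/9)$, Theorem 1 gives
$$\Psi(V(s_0),6x)\le8.4\,\delta/9+\delta/15=\delta.$$
If $x>q_T(\delta/27)$, Theorem 2 with $g=V$ gives
$$\Psi(V(s_0),9x)\le25.2\,\delta/27+\delta/15=\delta.$$
Let $x$ decrease to the respective quantile.

**Proof of Part 3.** The first inequality holds by definition. For the second, we may assume that $K,\bar\sigma,\nu$ are positive, since zero values follow by taking limits.

Use the value baseline with $b=\infty$. Then $k=0$ and $v^{j,\pm}=0$ for $j<J$. The top exponent $\theta=\lambda_J$ can be any positive number. Suppose that a constant $\psi\ge0$ satisfies
$$\mathbb E[e^{\pm\theta\gamma^tN_t}\mid\mathcal F_{t-1}]\le e^{\gamma^{2t}\psi}\quad\text{for }1\le t\le T.$$
Backward induction in (1) gives $u_t^{J,\pm}(S_t)\le\exp(\psi\sum_{n=t+1}^T\gamma^{2n})$. Therefore
$$\Psi(V(s_0),y)\le2e^{-\theta y+\psi h_T}.$$

If $|N_t|\le K$, then (F3) allows $\psi=\theta^2K^2/2$. With $\theta=y/(K^2h_T)$, the bound equals $\delta$ at $y=U_a$. The same calculation with $\nu$ in place of $K$ gives $U_g$.

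Under the variance bound, take $\theta=y/(\bar\sigma^2h_T+Ky/3)$, so that $\theta K<3$. Then (F3) allows $\psi=\theta^2\bar\sigma^2/(2(1-\theta K/3))$, and $\psi h_T=\theta y/2$. The bound becomes
$$2\exp\Big(-\frac{y^2}{2\bar\sigma^2h_T+2Ky/3}\Big),$$
which equals $\delta$ at $y=U_\ell$. ∎

### B.5 PROOF OF COROLLARIES 1 AND 2

**Corollary 1.** We have $M_T\to M_\infty$ almost surely. If $y>B_\infty(\delta)$, then $\mathbb P(|M_T|>y)\le\delta$ along a subsequence. Fatou's lemma gives $\mathbb P(|M_\infty|>y)\le\delta$. Hence $q_\infty(\delta)\le B_\infty(\delta)$.

If $x>q_\infty(\delta/28)$, then
$$\limsup_T\mathbb P(|M_T|>x)\le\mathbb P(|M_\infty|\ge x)\le\delta/28<\delta/27.$$
Thus $B_T(\delta)\le9x$ for all large $T$, which proves the upper bound. The final assertion follows by taking limits in Part 3 of Theorem 3. ∎

**Corollary 2.** The first assertion is the left inequality of Theorem 2. For the second, apply the right inequality with $z$ the midpoint of the given interval. ∎

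### B.6 PROOF OF THEOREM 4

Put $\alpha=\varepsilon\pi/18$ and $m=\lceil72/\varepsilon\rceil$. The Fejér kernel
$$F_m(\theta)=\frac1{2\pi m}\Big(\frac{\sin(m\theta/2)}{\sin(\theta/2)}\Big)^2$$
is a probability density on $[-\pi,\pi]$ and a trigonometric polynomial of degree $m-1$. On this interval $F_m(\theta)\le\pi/(2m\theta^2)$. Its mass outside $(-\alpha,\alpha)$ is therefore at most $\pi/(m\alpha)\le1/4$.

Let $f_0$ be the circular convolution of $F_m$ with the indicator of $\{\pi/9+\alpha\le|\theta|\le\pi\}$. Then $0\le f_0\le1$. Moreover, $f_0\le1/4$ for $|\theta|\le\pi/9$, and $f_0\ge3/4$ for $(1+\varepsilon)\pi/9\le|\theta|\le\pi$.

Put $n=\lceil8\log(40/\delta)\rceil$ and define
$$A(p)=\sum_{n/2<i\le n}\binom ni p^i(1-p)^{n-i},\qquad f(\zeta)=A\Big(f_0\Big(\frac{\pi\zeta}{9x}\Big)\Big).$$
This is a trigonometric polynomial of period $18x$ and degree at most $mn$, with values in $[0,1]$. By (F4),
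$$f(\zeta)\le\delta/40\ \text{ for }|\zeta|\le x,\qquad f(\zeta)\ge1-\delta/40\ \text{ for }(1+\varepsilon)x\le|\zeta|\le9x.$$
It follows that
$$\mathbb P\big((1+\varepsilon)x<|Z-z|\le9x\big)\le\mathbb Ef(Z-z)+\frac{\delta}{40}\le\mathbb P(|Z-z|>x)+\frac{\delta}{20}.$$
Adding these inequalities to those of Theorem 2 proves the two-sided bound on $\Psi_\varepsilon$.

The left inequality of that bound gives $q_T(\delta)\le B_T^\varepsilon(\delta)$. If $x>q_T(\delta/30)$, the right inequality gives
$$\Psi_\varepsilon(V(s_0),x)\le\Big(\frac{26.2}{30}+\frac7{60}\Big)\delta=0.99\,\delta.$$
Letting $x$ decrease to $q_T(\delta/30)$ completes the proof. ∎
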